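# How Hard Are the Hard Functions? A Staircase in the Depth–Size Trade-off for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Basu, Mianjy and Mukherjee separated deep from shallow ReLU networks using a continuum of "hard" functions, the compositions of $k$ zigzag maps with $w$ pieces each. We ask how many neurons a *typical* member of this continuum needs, and we find the exponent of $w$ at every depth. With $L$ hidden layers the answer is $w^{\alpha}$, up to a factor $O(k)$, where $\alpha$ is $k/L$ **rounded up** to the set $\{\frac12,\frac23,\frac34,\dots\}\cup[1,\infty)$. The trade-off is therefore a staircase: many successive layers leave the exponent unchanged, and then a single layer lowers it. The same method settles the gap between consecutive depths for $\mathbb R\to\mathbb R$ networks. For every fixed $L\ge3$, removing one of $L$ hidden layers from a network of size $s$ costs $\Theta(s^{3/2})$ neurons in the worst case, whereas counting affine pieces gives a lower bound of only $\Omega(s^{L/(L-1)})$. Our lower bounds come from differentiating the weights of a competing network along the continuum.

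## 1 Introduction

A basic goal in the theory of deep neural networks (DNNs) is to measure how many neurons a layer is worth. For rectified linear units (ReLU) and one input, the standard tool is to count affine pieces or oscillations. A network with $L$ hidden layers and $s$ neurons has $O(s^L)$ pieces, while composing zigzag maps multiplies their numbers of pieces. This argument underlies the separations of Telgarsky (2015; 2016) and their dynamical versions (Chatziafratis et al., 2020). When the input dimension grows, other arguments give exponential gaps (Eldan & Shamir, 2016), now known between all adjacent depths (Safran, 2026).

Arora et al. (2018) replaced Telgarsky's equally spaced zigzags by zigzags with arbitrary breakpoints. They showed that a composition of $k$ such maps, with $w$ pieces each, needs at least $\frac12Lw^{k/L}-1$ neurons in $L\le k$ hidden layers. They stressed that these functions form a smoothly parametrized family. Their bound, however, is the same at every point of the family and makes no use of the parameters.

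In this paper we ask whether the members of the family are equally hard, and what a typical member costs. For $L\le k$ they are all equally hard, up to an absolute constant. Beyond that depth they are not, and the typical cost exceeds, at most depths between $k$ and $2k$ when $k$ is large, what counting pieces or parameters can detect.

Our lower bounds draw on algebraic complexity. Shoup & Smolensky (1997) used algebraically independent constants and the dimension of spaces of products, an approach developed by Raz (2010). Nisan & Wigderson (1997) used the dimension of spaces of partial derivatives. Handling limits by series in an infinitesimal is also standard (Bürgisser et al., 1997). For ReLU DNNs, first derivatives with respect to the weights have been used to count effective parameters (Grigsby et al., 2022). We take a mixed derivative of order $k$, one for each factor of the target, and record which weight matrix of the competing network each derivative falls on.

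### 1.1 Notation and Definitions

Write $\sigma(x)=\max\{0,x\}$ and $[n]=\{1,\dots,n\}$. A ReLU DNN with $\ell\ge1$ hidden layers of widths $s_1,\dots,s_\ell$ computes $T_{\ell+1}\circ\sigma\circ T_\ell\circ\dots\circ\sigma\circ T_1$, where $T_l(y)=W_ly+b_l$. Its *size* is $s_1+\dots+s_\ell$. The weights are arbitrary reals, there is one input and one output, and functions are compared on $[0,1]$. PWL means continuous piecewise linear with finitely many pieces.

**Definition 1 (Size at a given depth).** $S_L(f)$ is the least size of a ReLU DNN with at most $L$ hidden layers that represents $f$. $\underline S_L(f)$ is the least $s$ such that $f$ is an $L^1[0,1]$ limit of such networks of size at most $s$.

Clearly $\underline S_L\le S_L$. We prove upper bounds for $S_L$ and lower bounds for $\underline S_L$.

**Definition 2 (Hard functions; Arora et al., 2018).** Let $\Delta^{w-1}$ be the set of vectors with $0<a_1<\dots<a_{w-1}<1$, and put $a_0=0$, $a_w=1$. The *zigzag* $h_a$ takes the value $i \bmod 2$ at $a_i$ and is affine in between. For $\mathbf a=(a^1,\dots,a^k)\in(\Delta^{w-1})^k$, let
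$$H_{\mathbf a}=h_{a^k}\circ\dots\circ h_{a^1}.$$
We call $\mathbf a$ *generic* if its $k(w-1)$ coordinates are algebraically independent over $\mathbb Q$.

Almost every $\mathbf a$ is generic. By the Lindemann–Weierstrass theorem, one example is $a^j_i=(i+e^{-\sqrt{p_{j,i}}})/w$ with distinct primes $p_{j,i}$.

**Definition 3 (Staircase exponent).** $\alpha(k,L)$ is the least element of $\{\frac12,\frac23,\frac34,\dots\}\cup[1,\infty)$ that is at least $k/L$. Thus $\alpha(k,L)=k/L$ for $L\le k$, and
$$\alpha(k,L)=\frac r{r+1},\qquad r=\Big\lceil\frac k{L-k}\Big\rceil,\qquad\text{for }L>k.$$

## 2 Exact exponent of the hard functions at every depth

The following theorem is the main result of the paper.

**Theorem 2.1.** Let $k,L\ge1$, $w\ge2$ and $\alpha=\alpha(k,L)$.

1. For every $\mathbf a\in(\Delta^{w-1})^k$,
$$S_L(H_{\mathbf a})\le32\lceil k/\alpha\rceil\, w^\alpha\le64k\,w^\alpha .$$
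2. For every $\mathbf a$ in an open set that contains all generic points, and hence is dense and of full measure,
$$\underline S_L(H_{\mathbf a})\ge \frac{w^\alpha}{3k}.$$

**Proof Sketch:** A piece of $H_{\mathbf a}$ is named by $k$ digits in base $w$. A layer of width $O(w^\alpha)$ can read $\alpha$ digits. It may stop in the middle of a digit, provided the next layer finishes that digit. This schedule works when every interval $[l\alpha,(l+1)\alpha]$ contains an integer, as it does for the exponents in Definition 3.

For the lower bound, each slope of $H_{\mathbf a}$ is a product of $k$ numbers, one from each zigzag. Each slope of a network is a sum of products of weights along paths. Differentiate once with respect to a slope of each zigzag. For the target, the results span a space of dimension $(w-1)^k$. For the network, the product rule distributes the $k$ derivatives among the $L-1$ matrices that join hidden layers. If $L>k$, then either two derivatives fall on one matrix, or $r$ of them fall on consecutive matrices. For a network of size $s$, the first case contributes little unless $s^2\gtrsim w^2$. The second contributes little unless $s^{r+1}\gtrsim w^r$, because $r$ consecutive matrices touch only $r+1$ layers. The full proof is in Appendix A.

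For example, $k=12$ gives these exponents.

| $L$ | $\le12$ | 13 | 14 | 15 | 16–17 | 18–23 | $\ge24$ |
|---|---|---|---|---|---|---|---|
| $\alpha$ | $12/L$ | $12/13$ | $6/7$ | $4/5$ | $3/4$ | $2/3$ | $1/2$ |

The last step of the staircase has the same height for every $k\ge2$.

**Corollary 2.2.** Fix $k\ge2$. For generic $\mathbf a$, $S_L(H_{\mathbf a})=\Theta(w^{2/3})$ throughout the range $3k/2\le L\le2k-1$, and $S_L(H_{\mathbf a})=\Theta(w^{1/2})$ for $L\ge2k$.

The classical member of the family has no staircase.

**Proposition 2.3.** If $a^j_i=i/w$ for all $i,j$, then $S_L(H_{\mathbf a})\le L\lceil w^{k/L}\rceil$ for every $L\ge1$.

These results sharpen Theorem 3.1 of Arora et al. (2018) in three respects.

(i) For $L\le k$, their lower bound has the right order for every member of the family. Grouping factors shows this when $L$ divides $k$. Other values of $L$ require splitting a factor between layers.

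(ii) Counting pieces gives the exponent $k/L$, and counting parameters gives $1/2$. Theorem 2.1 exceeds both whenever $k<L<2k$ and $L-k$ does not divide $k$. The first case is $k=3$, $L=5$, where the exponent rises from $3/5$ to $2/3$.

(iii) All members of the family have the same numbers of pieces and oscillations. By Proposition 2.3, no argument based on these numbers alone can prove Theorem 2.1.

The lower bound also holds for exact representation of their multivariate functions $H_{\mathbf a}\circ\gamma_Z$, where $\gamma_Z$ is the support function of a nonzero zonotope. One restricts the network to a segment from the origin on which $\gamma_Z$ increases from $0$ to $1$.

## 3 Benefits of one more layer

Corollary 2.2 gives functions of size $s$ with $2k$ hidden layers that need size $\Omega(s^{4/3})$ with one layer fewer. We now find the largest gap of this kind among all $\mathbb R\to\mathbb R$ ReLU DNNs. It is attained by letting the slopes at each stage depend on the piece visited at the previous stage.

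**Definition 4 (Hard functions with memory).** Let $\Lambda(t)=\sigma(t)-2\sigma(t-1)+\sigma(t-2)$ and $N=3n+3$. Choose numbers $z_{j,(u,v)}\in[N,N+1]$ for $j\in[L-1]$ and $u,v\in[n]$. Define
$$\phi_{1,v}(x)=\Lambda(Nx-3v),\qquad \phi_{j+1,v}=\Lambda\Big(\sum_{u=1}^n z_{j,(u,v)}\phi_{j,u}-3v\Big),\qquad F_z=\frac1N\sum_{v=1}^n\phi_{L,v}.$$

**Proposition 3.1.** We have $S_L(F_z)\le3nL$. If $L\ge3$, $n\ge20L^3$, and the coordinates of $z$ are algebraically independent over $\mathbb Q$, then
$$\underline S_{L-1}(F_z)\ge \frac{n^{3/2}}{8L^2}.$$

A matching simulation gives the main result of this section.

**Theorem 3.2.** Let $L\ge3$.

1. If $S_L(f)\le s$, then $S_{L-1}(f)\le18s^{3/2}$.
2. For every $s\ge60L^4$ there is an $f$ with $S_L(f)\le s$ and $\underline S_{L-1}(f)\ge s^{3/2}/(64L^{7/2})$.

**Proof Sketch:** The first three hidden layers of any network can be replaced by two layers of size $O(s^{3/2})$. For the lower bound, $F_z$ has $L-1$ tables of parameters, while the competitor has at most $L-2$ matrices joining hidden layers. Two derivatives must therefore fall on one matrix. Two tables involve at least three indices from $[n]$, which suggests that this matrix needs about $n^3$ entries. Neighbouring tables share an index, so the dimension count of Section 2 does not apply directly. We apply it to a high power of the space of derivatives, where the shared indices cost very little. The full proof is in Appendix B.

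**Comparison to earlier separations.**

*Firstly*, to our knowledge the best previous gap between consecutive depths in dimension one is $\Omega(s^{L/(L-1)})$, obtained by counting pieces (Telgarsky, 2016; Arora et al., 2018). That exponent tends to $1$. Theorem 3.2 improves it for every $L\ge4$, and shows that $3/2$ is optimal.

*Secondly*, counting pieces gives at most a constant factor between consecutive depths once $L\ge\log s$. Our gap is superlinear for all $L=o(s^{1/7})$.

*Thirdly*, recent hierarchies concern other regimes. The gap of Safran (2026) is exponential in the input dimension and holds at constant accuracy, but it requires the dimension to grow. Krishnan & Mossel (2026) prove a bound $(\text{width})^{\text{depth}}=\Omega(2^n)$ for exact computation on $\{0,1\}^n$, which has the same shape as the bound from counting pieces.

## 4 Discussion

Our lower bounds exclude arbitrarily accurate approximation, but they give no explicit value for the error that remains. We do not know whether the staircase persists at constant $L^1$ error. The dependence on $k$ in Theorem 2.1, and on $L$ in Theorem 3.2, is determined only up to polynomial factors.

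It is also natural to remove several layers at once. The first case that we cannot settle is the passage from five hidden layers to three. Counting pieces shows that the worst-case exponent is at least $5/3$. The proof of Theorem 3.2(1), applied to the first four layers with $t=s$, shows that it is at most $2$.

## A The staircase

The proofs in Appendices A and B use the notation and the three lemmas of Appendix C.

### A.1 Upper bounds

**Proof of Theorem 2.1(1).** Let $\ell=\lceil k/\alpha\rceil$, so that $\ell\le\min\{L,2k\}$. For $0\le l\le\ell$ put
$$\tau_l=\min\{l\alpha,k\},\qquad j_l=\lfloor\tau_l\rfloor.$$
Every interval $[\tau_l,\tau_{l+1}]$ contains an integer. This is clear if $\tau_{l+1}=k$ or $\alpha\ge1$. Otherwise $\alpha=r/(r+1)$ and $\tau_l$ is a multiple of $1/(r+1)$, so $\lceil\tau_l\rceil-\tau_l\le\alpha$. It follows that $j_{l+1}\ge\tau_l$.

Let $H_j=h_{a^j}\circ\dots\circ h_{a^1}$. For $l<\ell$, let $G_l$ be the composition of the zigzags numbered $j_l+1,\dots,j_{l+1}$. Empty compositions are the identity. Then $H_{j_{l+1}}=G_l\circ H_{j_l}$, and $G_l$ has $w^{j_{l+1}-j_l}$ pieces. Since $j_{l+1}\ge\tau_l$,
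$$t_l:=\lceil w^{j_{l+1}-\tau_l}\rceil\le2w^{j_{l+1}-\tau_l}.$$
Group the pieces of $G_l$ into consecutive blocks of $t_l$ pieces, the last block possibly smaller. Let $K_l$ be the set of endpoints of the blocks, and let $K_\ell=\{0,1\}$. For all $l\le\ell$, the number $q_l$ of cells of $K_l$ satisfies
$$q_l\le\lceil w^{\tau_l-j_l}\rceil\le2w^{\tau_l-j_l}.$$

We build the network so that, for each $g\in\mathrm{PWL}(K_l)$, the function $g\circ H_{j_l}$ is an affine function of the outputs of layer $l$. This holds for the input layer $l=0$, because $K_0=\{0,1\}$.

Suppose it holds for $l$. The space $\mathrm{PWL}(K_{l+1})$ is spanned by $1$ and the $q_{l+1}$ functions $\sigma(y-\kappa)$ with $\kappa\in K_{l+1}\setminus\{1\}$. Inside a cell of $K_l$, the function $\sigma(G_l-\kappa)$ has at most $t_l-1$ breakpoints inherited from $G_l$ and at most $t_l$ new ones. By Lemma C.1, it is an affine function of at most $8t_l$ functions $\sigma(g)$ with $g\in\mathrm{PWL}(K_l)$. By induction, each $\sigma(g\circ H_{j_l})$ is available as one neuron of layer $l+1$. This establishes the property for $l+1$, with width at most
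$$8t_lq_{l+1}\le32w^{\tau_{l+1}-\tau_l}\le32w^\alpha.$$
At $l=\ell$, taking $g(y)=y$ gives $H_{\mathbf a}$. ∎

**Proof of Proposition 2.3.** Let $Z_p(x)$ be the distance from $px$ to $2\mathbb Z$. On $[0,1]$ this is the equally spaced zigzag with $p$ pieces, and $Z_p\circ Z_q=Z_{pq}$. With $q=\lceil w^{k/L}\rceil$, we have $H_{\mathbf a}(x)=Z_{q^L}(w^kx/q^L)$, and the argument lies in $[0,1]$. Each of the $L$ factors $Z_q$ takes one layer of width $q$. ∎

### A.2 Lower bound

**Proof of Theorem 2.1(2).** The map $\mathbf a\mapsto H_{\mathbf a}$ is continuous into $L^1$, and each set $\{f:\underline S_L(f)\le s\}$ is closed. The set of $\mathbf a$ satisfying the inequality is therefore open, and it suffices to treat generic $\mathbf a$.

The slope of $h_{a^j}$ on its $i$-th piece is
$$z_{j,i}=\frac{(-1)^{i-1}}{a^j_i-a^j_{i-1}}.$$
Every piece is mapped onto $[0,1]$, so $H_{\mathbf a}$ has a piece of slope $\prod_jz_{j,i_j}$ for every $\mathbf i\in[w]^k$. These $w^k$ slopes are distinct. Indeed, the differences $a^j_i-a^j_{i-1}$ are pairwise non-proportional polynomials of degree one in $\mathbf a$. By unique factorization the products $\prod_j(a^j_{i_j}-a^j_{i_j-1})$ are distinct polynomials, so they take distinct positive values at a generic point.

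Let $n=w-1$. The $kn$ numbers $z_{j,i}$ with $i\le n$ generate the field $\mathbb Q(\mathbf a)$, so they are algebraically independent. Apply Lemma C.3 with $I=[n]$, $\mathcal A=[n]^k$ and $s=\underline S_L(H_{\mathbf a})$. It gives a number of layers $\ell\le L$. Since $\alpha(k,\ell)\ge\alpha(k,L)$, it suffices to prove the bound with $\alpha=\alpha(k,\ell)$.

If $\ell\le k$, then Lemma C.3(a) and the AM–GM inequality give
$$s\ge\ell(w^{k/\ell}-1)\ge w^\alpha/2.$$

Now let $\ell>k$, so that $\alpha=r/(r+1)$ with $r=\lceil k/(\ell-k)\rceil$. If $n<k$, the claimed bound is less than $1$. Assume therefore that $n\ge k$. Lemma C.3(b) gives $\dim R\ge n^k$. We bound $\dim R$ from above by dividing its generators (C.4) into two kinds.

*Generators with $\pi$ not injective.* By Lemma C.3(c) and (C.2), these span a space of dimension at most
$$\sum_{|J|\ge2}s^2n^{k-|J|}\le n^k(sk/n)^2.$$

*Generators with $\pi$ injective.* The image of $\pi$ omits $\ell-1-k$ elements of $[\ell-1]$. It is therefore a union of at most $\ell-k$ runs of consecutive integers, and one run contains $r$ consecutive integers $e,\dots,e+r-1$. The generator thus has a factor
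$$\prod_{t=0}^{r-1}d_{\{j_t\}}M_{e+t}(p_{e+t},p_{e+t+1}),\qquad \pi(j_t)=e+t.$$
This factor is determined by $(j_0,\dots,j_{r-1})$ and a sequence of $r+1$ neurons, which also determines $e$. So there are at most $k^rs^{r+1}$ such factors. The rest of the generator lies in $V_{[k]\setminus\{j_0,\dots,j_{r-1}\}}$, which has dimension $n^{k-r}$. These generators span a space of dimension at most $n^ks^{r+1}(k/n)^r$.

Put $\rho=s(k/n)^\alpha$, and note that $sk/n\le\rho$. Adding the two bounds and dividing by $n^k$ gives
$$1\le\rho^2+\rho^{r+1}.$$
Hence $\rho\ge1/\sqrt2$. Since $n\ge w/2$ and $\alpha<1$,
$$s\ge\frac1{\sqrt2}\Big(\frac w{2k}\Big)^\alpha\ge\frac{w^\alpha}{3k}.\qquad∎$$

## B Benefits of one more layer

**Proof of Proposition 3.1.** Each $\phi_{j,v}$ takes three neurons in layer $j$, so $S_L(F_z)\le3nL$. For the lower bound put $k=L-1$ and $s=\underline S_{L-1}(F_z)$. Note that $n\ge k^2$.

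*Step 1: the slopes of $F_z$.* For $\zeta\in[N,N+1]$, the function $y\mapsto\Lambda(\zeta y-3v)$ vanishes outside the interval $\big(\frac{3v}{N+1},\frac{3v+2}N\big)$. These intervals, for $v\in[n]$, are pairwise disjoint and lie in $(0,1)$, because $3v+2<N$. The same function maps $\big(\frac{3v}\zeta,\frac{3v+1}\zeta\big)$ onto $(0,1)$ with slope $\zeta$.

By induction on $j$, for every $(u_1,\dots,u_j)\in[n]^j$ there is therefore an interval with two properties. On it, $\phi_{j,u}=0$ for all $u\ne u_j$. Also, $\phi_{j,u_j}$ maps it affinely onto $(0,1)$ with slope $N\prod_{j'<j}z_{j',(u_{j'},u_{j'+1})}$. Thus $F_z$ has the slope $\prod_{j=1}^kz_{j,(u_j,u_{j+1})}$ for every $u\in[n]^L$.

Apply Lemma C.3, with $L-1$ in place of $L$, to
$$I=[n]^2,\qquad\mathcal A=\big\{((u_1,u_2),(u_2,u_3),\dots,(u_k,u_{k+1})):u\in[n]^L\big\}.$$
If $\ell=1$, part (a) gives $s\ge n^L-1$ and we are done. Otherwise $1\le\ell-1<k$, so no map $\pi:[k]\to[\ell-1]$ is injective. By part (c),
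$$R\subseteq\sum_{|J|\ge2}U_JV_{[k]\setminus J}.\tag{B.1}$$
We estimate $\dim R^m$ in two ways, where
$$m=kn,\qquad B=\frac{(n^2+m)^m}{m!}.$$

*Step 2: a lower bound on $\dim R^m$.* Let $\mathcal M$ be the set of $n\times n$ nonnegative integer matrices whose row and column sums all equal $k$. By König's theorem, each such matrix is a sum of $k$ permutation matrices.

Given $A_1,\dots,A_k\in\mathcal M$, decompose $A_j$ into permutations $\theta_{j,1},\dots,\theta_{j,k}$. For each $c\in[k]$ and $u_1\in[n]$, the rule $u_{j+1}=\theta_{j,c}(u_j)$ defines an element $\mathbf i$ of $\mathcal A$. The product of the corresponding $m$ monomials $X^{\mathbf i}$ is
$$\prod_{j,u,v}X_{j,(u,v)}^{A_j(u,v)}.$$
Different tuples $(A_1,\dots,A_k)$ give different monomials, so Lemma C.3(b) yields $\dim R^m\ge|\mathcal M|^k$.

To estimate $|\mathcal M|$, split $[m]$ into $n$ groups of size $k$. A permutation of $[m]$ determines a matrix $A\in\mathcal M$, where $A(u,v)$ counts the elements sent from group $u$ to group $v$. Each $A$ arises from $(k!)^{2n}/\prod_{u,v}A(u,v)!$ permutations. Hence $|\mathcal M|\ge m!/(k!)^{2n}$. Using $m!\ge(m/e)^m$ and $k!\le e\sqrt k\,(k/e)^k$, we get
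$$\frac{|\mathcal M|}B\ge\frac{(m!)^2}{(k!)^{2n}(n^2+m)^m}\ge(e^2k)^{-n}\Big(1+\frac kn\Big)^{-m}.$$
Raise this to the power $k$. Since $(1+k/n)^k\le e$,
$$\dim R^m\ge B^k(e^3k)^{-m}.\tag{B.2}$$

*Step 3: an upper bound on $\dim R^m$.* By (B.1), $R^m$ lies in the sum of the spaces
$$\prod_{|J|\ge2}U_J^{m_J}\ \prod_{j=1}^kV_j^{m-t_j},\qquad t_j=\sum_{J\ni j}m_J,$$
over all families of nonnegative integers $(m_J)_{|J|\ge2}$ with sum $m$. Put $y=m/n^2=k/n$. By (C.1) and the inequality $m!/(m-t)!\le m^t$,
$$\dim U_J^{m_J}\le\frac{(s^2+m)^{m_J}}{m_J!},\qquad \dim V_j^{m-t}\le\frac{(n^2+m)^{m-t}}{(m-t)!}\le By^t.$$
We have $\sum_jt_j=\sum_J|J|m_J$ and $ky\le1$. The multinomial theorem and (C.2) now give
$$\dim R^m\le\frac{B^k}{m!}\Big((s^2+m)\sum_{|J|\ge2}y^{|J|}\Big)^m\le B^k\Big(\frac{e(s^2+m)}m\cdot\frac{k^4}{n^2}\Big)^m.\tag{B.3}$$

*Step 4: comparison.* Together, (B.2) and (B.3) give
$$s^2+kn\ge \frac{n^3}{e^4k^4}.$$
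Since $n\ge20L^3$, we have $kn\le n^3/(400k^4)$. As $e^{-4}-\frac1{400}>\frac1{64}$, it follows that $s\ge n^{3/2}/(8k^2)\ge n^{3/2}/(8L^2)$. ∎

**Proof of Theorem 3.2.** For part 1, take a network of size at most $s$ for $f$. We may assume that it has exactly $L$ hidden layers. By Lemma C.2, its first two layers divide $[0,1]$ into at most $(s_1+1)(s_2+1)\le s^2$ intervals, on each of which all inputs to the third layer are affine. Group these intervals into consecutive blocks of $t=\lceil\sqrt s\rceil$, the last possibly smaller, and let $K$ be the set of endpoints of the blocks.

The set $K$ has at most $s^{3/2}+1$ cells, so a new first layer of that width spans $\mathrm{PWL}(K)$ together with the constants. Each output of the old third layer has fewer than $2t$ breakpoints inside each cell. By Lemma C.1, it is an affine function of at most $8t\le16\sqrt s$ neurons in a new second layer. Keep the layers after the third. The new network has $L-1$ hidden layers and size at most
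$$(s^{3/2}+1)+16s^{3/2}+(s-3)\le18s^{3/2}.$$

For part 2, apply Proposition 3.1 with $n=\lfloor s/(3L)\rfloor$, which satisfies $n\ge20L^3$ and $n\ge s/(4L)$. ∎

## C Auxiliary Lemmas

### C.1 Breakpoints

Let $K\subset[0,1]$ be a finite set containing $0$ and $1$. Its *cells* are the closed intervals between consecutive points. Let $\mathrm{PWL}(K)$ be the space of continuous functions that are affine on each cell. It is spanned by $1$ and the functions $\sigma(x-\kappa)$, $\kappa\in K\setminus\{1\}$. The next lemma is a variant of the principal breakpoint construction of Daubechies et al. (2022, Section 3).

**Lemma C.1 (Refinement).** Let $f$ be PWL with fewer than $2t$ breakpoints in the interior of each cell of $K$. Then $f$ is an affine function of at most $8t$ functions $\sigma(g)$ with $g\in\mathrm{PWL}(K)$.

**Proof.** For each breakpoint $\xi\notin K$, let $c_\xi\ne0$ be the jump of $f'$ at $\xi$. Classify these breakpoints by the parity of the index of their cell, their rank within the cell, and the sign of $c_\xi$. There are at most $4(2t-1)$ classes.

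The points $\xi_1<\dots<\xi_b$ of one class lie in pairwise disjoint cells $C_1,\dots,C_b$. Set
$$g(x)=(-1)^\nu|c_{\xi_\nu}|(x-\xi_\nu)\qquad\text{on }C_\nu.$$
Interpolate linearly between these cells, and extend by constants before $C_1$ and after $C_b$. Then $g\in\mathrm{PWL}(K)$. At the right end of $C_\nu$ and at the left end of $C_{\nu+1}$, it has the same sign $(-1)^\nu$. So its only zeros are the $\xi_\nu$. Outside $K$, the breakpoints of $\sigma(g)$ are therefore exactly the $\xi_\nu$, with jumps $|c_{\xi_\nu}|$.

For each class, subtract $\pm\sigma(g)$ from $f$, using the sign of the class. The remainder $g_0$ lies in $\mathrm{PWL}(K)$, and $g_0=\sigma(g_0+C)-C$ on $[0,1]$ for large $C$. We have used at most $4(2t-1)+1\le8t$ functions. ∎

**Lemma C.2 (Activation intervals).** A network with widths $s_1,\dots,s_\ell$ divides $[0,1]$ into at most $\prod_l(s_l+1)$ intervals such that, in the interior of each, the input to every neuron is affine and is either positive throughout or nonpositive throughout. On such an interval the network has slope
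$$\Phi_D(W)=W_{\ell+1}D_\ell W_\ell\cdots D_1W_1,$$
where the diagonal $0/1$ matrices $D=(D_1,\dots,D_\ell)$ record the active neurons.

**Proof.** On each interval produced by the earlier layers, each neuron of layer $l$ has an affine input, and so adds at most one division point. The formula for the slope is the chain rule. ∎

### C.2 Differentiating the weights

Let $\mathbb F=\bigcup_{q\ge1}\mathbb R((\varepsilon^{1/q}))$ be the field of real Puiseux series, ordered so that $\varepsilon$ is positive and smaller than every positive real. An element is *infinitesimal* if it involves only positive powers of $\varepsilon$. We use two standard facts.

- The field $\mathbb F$ is real closed. Consequently, a first-order sentence about ordered fields, with real parameters, holds in $\mathbb F$ if it holds in $\mathbb R$ (Basu et al., 2006, Chapter 2).
- A derivation of a field of characteristic zero extends to a derivation of any larger field (Lang, 2002, Chapter VIII, §5).

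Let $I$ be a finite set, and let $(z_{j,i})_{j\in[k],i\in I}$ be real numbers that are algebraically independent over $\mathbb Q$. Extend each $\partial/\partial z_{j,i}$ from $\mathbb Q(z)$ to a derivation $\partial_{j,i}$ of $\mathbb R$, and then to $\mathbb F$ coefficient by coefficient. These derivations of $\mathbb F$ send infinitesimals to infinitesimals.

Introduce commuting indeterminates $X_{j,i}$. For $c\in\mathbb F$ and $J=\{j_1<\dots<j_r\}\subseteq[k]$, define
$$d_Jc=\sum_{i_1,\dots,i_r\in I}(\partial_{j_1,i_1}\cdots\partial_{j_r,i_r}c)\,X_{j_1,i_1}\cdots X_{j_r,i_r}\in\mathbb F[X],$$
with $d_\emptyset c=c$. The map $d_J$ is additive. The derivations need not commute, but the product rule preserves their order, so
$$d_J(cc')=\sum_{J'\subseteq J}d_{J'}c\cdot d_{J\setminus J'}c'.$$
For $\mathbf i\in I^k$ write $z^{\mathbf i}=\prod_jz_{j,i_j}$ and $X^{\mathbf i}=\prod_jX_{j,i_j}$. Then $d_{[k]}z^{\mathbf i}=X^{\mathbf i}$.

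All spans and dimensions are over $\mathbb F$. For subspaces $U,V$ of $\mathbb F[X]$, let $UV$ be the span of all products of an element of $U$ and an element of $V$. Then
$$\dim UV\le\dim U\cdot\dim V,\qquad \dim U^t\le\frac{(\dim U+t)^t}{t!},\tag{C.1}$$
the second bound by counting monomials of degree $t$ in a basis of $U$. Let $V_j=\operatorname{span}\{X_{j,i}:i\in I\}$ and $V_J=\prod_{j\in J}V_j$, with $V_\emptyset=\mathbb F$. Thus $d_Jc\in V_J$ and $\dim V_J=|I|^{|J|}$. We also record that, for $0\le y\le1/k$,
$$\sum_{J\subseteq[k],\,|J|\ge2}y^{|J|}\le\sum_{t\ge2}\frac{(ky)^t}{t!}\le(ky)^2.\tag{C.2}$$

**Lemma C.3 (Derivative space).** Let $\mathcal A\subseteq I^k$. Let $f$ be a PWL function that has a piece of slope $z^{\mathbf i}$ for every $\mathbf i\in\mathcal A$, and suppose $\underline S_L(f)\le s$. Then there are $\ell\le L$ and widths with $s_1+\dots+s_\ell\le s$ such that:

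**(a)** The number of distinct slopes of $f$ is at most
$$\prod_{l=1}^\ell(s_l+1).\tag{C.3}$$

If $\ell\ge2$, there are also matrices $M_e\in\mathbb F^{s_e\times s_{e+1}}$, $e\in[\ell-1]$, with the following properties. Let $R$ be the span of the polynomials
$$\prod_{e=1}^{\ell-1}d_{\pi^{-1}(e)}M_e(p_e,p_{e+1}),\tag{C.4}$$
over all maps $\pi:[k]\to[\ell-1]$ and all paths $p\in[s_1]\times\dots\times[s_\ell]$.

**(b)** For every $m\ge1$, $\dim R^m$ is at least the number of distinct monomials $X^{\mathbf i_1}\cdots X^{\mathbf i_m}$ with $\mathbf i_1,\dots,\mathbf i_m\in\mathcal A$.

**(c)** There are spaces $U_J\subseteq V_J$ of dimension at most $s^2$ such that every polynomial (C.4) with $\pi$ not injective lies in $U_JV_{[k]\setminus J}$ for some $J$ with $|J|\ge2$.

**Proof.** Take networks $g_\nu\to f$ in $L^1$, each with at most $L$ hidden layers and size at most $s$. After passing to a subsequence, they all have the same widths $s_1,\dots,s_\ell$. Let $W^\nu$ denote their weight matrices.

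Let $P$ be a piece of $f$, with slope $\mu_P$. By Lemma C.2, $P$ contains a subinterval of length at least $2^{-s}|P|$ that lies in one activation interval of $g_\nu$. After passing to a further subsequence, the activation pattern $D(P)$ on this subinterval does not depend on $\nu$, for any $P$. An affine function of slope $\eta$ has $L^1$ norm at least $|\eta|\lambda^2/4$ on an interval of length $\lambda$. Applying this to $g_\nu-f$ gives
$$\Phi_{D(P)}(W^\nu)\to\mu_P\qquad\text{for every }P.$$
For large $\nu$, the network $g_\nu$ thus has at least as many distinct slopes as $f$. With Lemma C.2, this proves (a).

We have also shown that for every real $\eta>0$ there are real matrices $W$ with $|\Phi_{D(P)}(W)-\mu_P|<\eta$ for all $P$. Each $\Phi_{D(P)}$ is a polynomial, so this is a first-order sentence, and it holds in $\mathbb F$. Taking $\eta=\varepsilon$ gives matrices $W$ over $\mathbb F$ for which every $\Phi_{D(P)}(W)-\mu_P$ is infinitesimal.

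Let $\ell\ge2$. Start from $M_e(p_e,p_{e+1})=W_{e+1}(p_{e+1},p_e)$. Multiply row $p_1$ of $M_1$ by the input weight $W_1(p_1)$, and column $p_\ell$ of $M_{\ell-1}$ by the output weight $W_{\ell+1}(p_\ell)$. Then
$$\Phi_D(W)=\sum_{p\text{ active in }D}\ \prod_{e=1}^{\ell-1}M_e(p_e,p_{e+1}).$$
By the product rule, $d_{[k]}\Phi_D(W)$ is a sum of polynomials (C.4), so it lies in $R$. Take $D=D(P)$ for a piece of slope $z^{\mathbf i}$. It follows that $R$ contains a polynomial that differs from $X^{\mathbf i}$ by a polynomial with infinitesimal coefficients.

Multiplying $m$ such polynomials shows that $R^m$ contains an infinitesimal perturbation of each monomial counted in (b). Consider the square matrix formed by the coefficients of those monomials in these perturbations. It is the identity plus a matrix of infinitesimals, so its determinant is nonzero. This proves (b).

Finally, let $U_J$ be the span of $d_JM_e(p,p')$ over all $e,p,p'$. Its dimension is at most $\sum_es_es_{e+1}\le s^2$. If $\pi$ is not injective, choose $e$ such that $J=\pi^{-1}(e)$ has at least two elements. The $e$-th factor of (C.4) lies in $U_J$, and the product of the other factors lies in $V_{[k]\setminus J}$. This proves (c). ∎
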